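# The Lim–Hagiwara Linear Programming Bound for Kendall Tau Codes Has the Singleton Exponent at Every Fixed Relative Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Hagiwara bounded the size of permutation codes in the Kendall tau metric by a linear program (LP) that searches part of the dual of a semidefinite program (SDP). For lengths $n\le 11$ they found some gains over the Singleton bound, and they proposed beating the Hamming bound as the next goal. We determine how far their LP can go. Write the minimum distance as $\binom n2-r$. If $r/n\to\infty$, the LP optimum is $n^{(1+o(1))\sqrt{2r}}$. At a fixed relative distance $0<\delta<1$ this is $(n!)^{\sqrt{1-\delta}+o(1)}$, as is the Singleton bound, while the Hamming bound is $2^{O(n)}$. We also study the whole SDP over the reduced coherent configuration on which the LP is built. If $r/n\to\infty$, this SDP can at best halve the exponent, and for fixed $1/2<\delta<1$ it does divide the exponent by at least $\sqrt2$. For all sufficiently large $n$, neither program improves the integer part of the Hamming bound at any distance.

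## I. Introduction

Rank modulation stores data as a permutation, and its basic error exchanges two neighbouring entries [3]. This leads to codes in the Kendall tau metric. Their sizes obey a Hamming (sphere packing) bound, and a Singleton bound due to Barg and Mazumdar [2].

Delsarte's method [4] was adapted by Tarnanen [5] to permutation codes in the Hamming metric. The Kendall tau metric has far less symmetry, and the method produces an SDP with matrices of order $n!$. Lim and Hagiwara [1] obtained a much smaller problem by restricting the dual solutions to the span of the conjugacy classes and their translates by the longest permutation. They solved the resulting LP for $n\le11$. It improves the Singleton bound mainly at distances near $\binom n2$. They asked how far such methods can be taken, and suggested searching larger sets of dual solutions with a manageable SDP.

Later upper bounds use anticodes [6], integer programming [7] and eigenvalues [8]. In particular, [8] shows that the quadratic ratio-type bound for this metric equals the Hamming bound. For binary codes, the optimum of Delsarte's LP has been studied in its own right, from the lower bounds of Samorodnitsky [9] to recent work of Salmon [10]. We know of no earlier asymptotic analysis of the LP in [1].

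We find the logarithm of its optimum up to a factor $1+o(1)$, whenever the gap between the distance and $\binom n2$ grows faster than $n$ (Theorem 1). In the same range we prove a lower bound for every larger search inside the same reduced coherent configuration (Theorem 2). For large $n$, no such search improves the integer part of the Hamming bound (Corollary 2). These lower bounds do not apply to the unrestricted SDP.

The proof has two main parts. The first is an uncertainty principle: a class function of small Fourier norm cannot concentrate on permutations with many short cycles. It is related in spirit to the norm uncertainty principles in [17] and the character estimates in [16], but uses neither. The second is a construction of long permutations $g$ for which we control the cycle types of both $g$ and its reversal. It builds on the alternating arrangement of Geck, Kim and Pfeiffer [13] and a factorization theorem of Edmonds, Kulkarni and Stong [14].

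## II. Background

### A. Optimal Code Sizes and Two Classical Bounds

Let $\ell(g)$ be the number of inversions of $g\in\mathcal S_n$. The Kendall tau distance between $g$ and $h$ is $\ell(g^{-1}h)$. Write $e$ for the identity and $w$ for the **longest element**, $w(i)=n+1-i$. We use the same letter $w$ in every symmetric group. With $N=\binom n2$, the number of non-inversions of $g$ is $\ell(wg)=N-\ell(g)$.

Throughout, $1\le d\le N$ is the minimum distance and
$$r=N-d .$$
Thus $\ell(g)\ge d$ if and only if $\ell(wg)\le r$. Let $\mu(n,d)$ be the largest size of a code with minimum distance at least $d$. The Singleton and Hamming bounds on $\mu(n,d)$ are
$$\mathrm{SB}=\Big\lfloor \tfrac32+\sqrt{2r+\tfrac14}\Big\rfloor!\,,\qquad \mathrm{HB}=\frac{n!}{\#\{g:\ell(g)\le t\}},\quad t=\Big\lfloor\frac{d-1}2\Big\rfloor .$$

The length of a uniform permutation is distributed as $X_1+\dots+X_n$, where the $X_i$ are independent and uniform on $\{0,\dots,i-1\}$. The event $X_i\le (i-1)t/N$ has probability at least $t/(2N)$. Hence, for $t\ge1$,
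$$\mathrm{HB}\le (2N/t)^n. \tag{1}$$

### B. Coherent Configurations (CC) and Three Dual Programs

A real function $F$ on $\mathcal S_n$ is **positive definite** if the matrix $(F(x^{-1}y))_{x,y}$ is symmetric and positive semidefinite. Let $\Theta_n$ be the centralizer of $w$.

**Definition 1.** A function $F$ is **feasible** if $F-1$ is positive definite and $F(g)\le0$ whenever $\ell(g)\ge d$. Define three minima of $F(e)$:

- $\mathrm{SDP}(n,d)$, over all feasible $F$;
- $\mathrm{SDP}_\Theta(n,d)$, over feasible $F$ that are invariant under conjugation by $\Theta_n$;
- $\mathrm{LP}(n,d)$, over feasible $F$ of the form $F(g)=a(g)+b(wg)$, where $a,b$ are real class functions.

The first is the dual SDP of [1]. The invariance under conjugation by $w$ imposed there can be obtained by averaging.

The third is the LP of [1, Theorem 3]. Indeed, the matrices $A_{\mathcal S_n,i}$ and $A_{\mathcal S_n,i}W$ of [1] correspond to the indicator functions of a conjugacy class and of its translate by $w$. The constraints of that LP are the sign and eigenvalue conditions for feasibility.

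The second searches all symmetric matrices in the algebra of the CC $(\mathcal S_n\times\Theta_n,\mathcal S_n)$. It uses the same metric data as the LP, namely the maximum distance on each orbital of this CC. We have
$$\mu\le\mathrm{SDP}\le\mathrm{SDP}_\Theta\le\mathrm{LP}.$$
Also $\mathrm{SDP}\le\mathrm{HB}$, because $F(g)=n!\,|V\cap gV|/|V|^2$ is feasible when $V$ is the ball of radius $t$ about $e$.

### C. The Fourier Norm

Write $\mathbb Ef$ for the average of a function $f$ on a finite group. There is a unique expansion $f(g)=\sum_\pi\operatorname{Tr}(A_\pi\pi(g))$ over the irreducible unitary representations. The function is positive definite exactly when every $A_\pi$ is positive semidefinite.

The **Fourier norm** $\|f\|$ is the sum of the trace norms of the $A_\pi$. It equals the minimum of $|u||v|$ over all expressions $f(g)=\langle\pi(g)u,v\rangle$ with $\pi$ unitary [12]. So it is unchanged by translation and does not increase under restriction to a subgroup. For a class function $f=\sum_\chi f_\chi\chi$, expanded in irreducible characters,
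$$\|f\|=\sum_\chi|f_\chi|\,\chi(e).$$

## III. The Optimum of the Linear Program (LP)

We begin with what the LP can achieve. Part i) comes from the pointwise stabilizer bound of Frankl and Deza [11]. All proofs are in the appendix.

**Proposition 1.**

i) *For all $n\ge2$ and $1\le d\le N$, we have $\mathrm{LP}(n,d)\le n^{\sqrt{2r}+2}$.*

ii) *If $s=n-2r-\sqrt{2r}-1$ is positive, then $\mathrm{LP}(n,d)\le1+n/s$.*

By ii), the LP optimum is at most $3+o(1)$ for $r\le n/4$, while SB grows with $r$. So the gains seen in [1] near $d=N$ persist for large $n$. Our main result is that i) has the correct exponent once $r/n\to\infty$.

A natural attempt at a lower bound is a Gilbert–Varshamov argument, in which a difference $x^{-1}y$ is forbidden unless the LP imposes a sign constraint on it. This falls short.

**Example 1.** A permutation of order three inverts at most two pairs in each of its orbits on pairs, and inverts no pair that it fixes. So its length is at most $2N/3$. For $d\sim0.7N$ all such permutations are forbidden. They have density $(n!)^{-1/3+o(1)}$, so the volume argument yields at most $(n!)^{1/3+o(1)}$. The true exponent is $\sqrt{0.3}\approx0.548$.

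We work instead with the dual solutions. If $g$ has cycle type $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$, put
$$Q(g)=Q(\lambda)=\sum_i i\lambda_i,\qquad \operatorname{cost}(g)=\max\{\ell(wg),\,Q(g)\}.$$
The following technical lemma gives the lower bounds in both of our theorems.

**Lemma 1.** *Fix $\varepsilon>0$, and let $(1+\varepsilon)n\le \rho\le n^2/2$. Let $a,b$ be real class functions on $\mathcal S_n$ with $a(g)+b(wg)\le0$ whenever $\operatorname{cost}(g)\le \rho$. Then*
$$\mathbb Ea+\mathbb Eb\le n^{-(1-o(1))\sqrt{2(\rho-n)}}\,(\|a\|+\|b\|)$$
*as $n\to\infty$, uniformly in $\rho$, $a$ and $b$.*

**Theorem 1 (LP optimum).** *Fix $\varepsilon>0$. As $n\to\infty$, uniformly for $(1+\varepsilon)n\le r<N$,*
$$(1-o(1))\sqrt{2(r-n)}\;\le\;\log_n\mathrm{LP}(n,d)\;\le\;\sqrt{2r}+2 .$$
*In particular, $\mathrm{LP}(n,d)=n^{(1+o(1))\sqrt{2r}}$ whenever $r/n\to\infty$.*

This limits the possible improvement over the Singleton bound.

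**Corollary 1.** *As $n\to\infty$, the following hold.*

i) *If $d/N\to\delta\in(0,1)$, then both LP and SB equal $(n!)^{\sqrt{1-\delta}+o(1)}$.*

ii) *Uniformly for $4n/3\le r<N$, we have $\mathrm{LP}\ge\mathrm{SB}^{1-o(1)}$.*

iii) *For each $\varepsilon>0$ there is $c>0$ such that $\mathrm{LP}\ge\mathrm{SB}^{1+c}$ for $(4/3+\varepsilon)n\le r\le n^{2-\varepsilon}$ and large $n$.*

## IV. The Reduced CC: Semidefinite Programming (SDP) Bounds

We now enlarge the search to the whole algebra of the CC $(\mathcal S_n\times\Theta_n,\mathcal S_n)$. At large distances this lowers the exponent, but by a factor of at most two.

**Theorem 2 (SDP on the reduced CC).**

i) *If $r/n\to\infty$, then*
$$\mathrm{SDP}_\Theta(n,d)\ge n^{(1-o(1))\sqrt{r/2}}=\mathrm{LP}(n,d)^{1/2-o(1)}.$$

ii) *If $\sqrt r+2\le n/2$, then $\mathrm{SDP}_\Theta(n,d)\le n^{\sqrt r+2}$.*

**Table I.** Limiting exponents $\log(\text{bound})/\log n!$ when $d/N\to\delta\in(0,1)$.

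| Bound | Exponent |
|---|---|
| SB | $\sqrt{1-\delta}$ |
| LP | $\sqrt{1-\delta}$ |
| $\mathrm{SDP}_\Theta$ | at least $\frac12\sqrt{1-\delta}$; at most $\frac1{\sqrt2}\sqrt{1-\delta}$ if $\delta>\frac12$ |
| HB and SDP | $0$, by (1) |

The comparison with the Hamming bound extends to every distance.

**Corollary 2.** *For all sufficiently large $n$ and every $1\le d\le N$,*
$$\mathrm{LP}(n,d)\ge\mathrm{SDP}_\Theta(n,d)\ge\lfloor\mathrm{HB}\rfloor .$$

## V. Conclusion & Future Directions

At fixed relative distance $\delta\in(0,1)$, passing from the SDP to the LP loses a factor $(n!)^{\sqrt{1-\delta}+o(1)}$. At least half of this exponent is lost by imposing $\Theta_n$-invariance alone. For large $n$, a dual solution that improves the integer part of the Hamming bound must break that symmetry.

We have not determined the exponent of $\mathrm{SDP}_\Theta$, where a factor $\sqrt2$ remains for $\delta>1/2$. Nor have we located the transition of the LP. Its optimum is bounded for $r\le(1/2-\varepsilon)n$, and is $n^{\Theta(\sqrt n)}$ for $r\sim Cn$ with fixed $C>1$. Finally, our lower bounds are asymptotic. They do not exclude gains at small lengths, or lower-order gains over SB when $r=n^{2-o(1)}$.

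## Appendix

Logarithms without a base are natural. We write $c_L$ for the number of cycles of length $L$, and evaluate class functions on cycle types. The **first-return map** of a permutation to a set $U$ is obtained by deleting the points outside $U$ from its cycle notation. Standard facts about characters of $\mathcal S_n$ are in [20].

### 1) Explicit feasible functions

Let $\mathcal T$ be a nonempty family of ordered $j$-tuples of distinct points, and put
$$F_{\mathcal T}(g)=\frac{n!}{(n-j)!}\cdot\frac{\#\{T\in\mathcal T:gT=T\}}{\#\mathcal T}.$$
Indicator functions of subgroups are positive definite. So $F_{\mathcal T}$ is positive definite with mean $1$, and hence $F_{\mathcal T}-1$ is positive definite. Also $F_{\mathcal T}(e)\le n^j$.

*Proof of Proposition 1.* Any two fixed points form a non-inversion. Take $j=\min\{n,\lfloor\sqrt{2r}\rfloor+2\}$, so that $\binom j2>r$, and let $\mathcal T$ contain all $j$-tuples. Then $F_{\mathcal T}$ is a feasible class function. This proves i).

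For ii), take $F(g)=1+(c_1(g)-c_1(wg))/s$. In terms of permutation matrices, $c_1(g)-c_1(wg)=\operatorname{Tr}((I-P_w)P_g)$. This is positive definite because $I-P_w$ is positive semidefinite. If $\ell(wg)\le r$, then $c_1(wg)\ge n-2r$ and $c_1(g)\le\sqrt{2r}+1$, so $F(g)\le0$. Finally $F(e)\le 1+n/s$. ∎

*Proof of Theorem 2 ii).* Take $j=\lfloor\sqrt r\rfloor+2$. Let $\mathcal T$ consist of the tuples whose entries lie in $j$ different 2-cycles of $w$. This family is nonempty and $\Theta_n$-invariant. It suffices to show that $\ell(wg)>r$ if $g$ fixes such points $x_1<\dots<x_j$.

Among the other $n-j$ points $y$, let $A_i$ count those with $y$ and $g(y)$ both less than $x_i$. Let $B_i$ count those with both greater than $x_i$. Equally many points cross $x_i$ in each direction, so
$$A_i-B_i=(2x_i-n-1)-(2i-j-1).$$
The numbers $|2x_i-n-1|$ are distinct positive integers of equal parity, so their sum is at least $j^2$. Also $\sum_i|2i-j-1|\le j^2/2$. Therefore
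$$\ell(wg)\ge\binom j2+\sum_i(A_i+B_i)\ge j^2-\frac j2>r. \qquad ∎$$

### 2) An uncertainty principle

We first work in $\mathcal S_m$, where $m\to\infty$, with a real parameter $k$ satisfying
$$m/\log^3m\le k\le m. \tag{2}$$
All error terms are uniform in $k$ and in the functions considered. Put $L_0=\log^8m$. Call a cycle type **heavy** if
$$\sum_{L\le L_0}\frac{L+1}2\,c_L>k,$$
and **light** otherwise.

Let $|\lambda'|$ be the Euclidean norm of the conjugate partition, so that $Q(\lambda)=\frac12(m+|\lambda'|^2)$. A part $L$ contributes to $\lambda'$ a vector of norm $\sqrt L\le(L+1)/2$. The parts above $L_0$ together contribute a vector with entries at most $m/L_0$ and sum at most $m$. Its norm is at most $m/\sqrt{L_0}=o(k)$. Hence
$$Q(\lambda)\le(\tfrac12+o(1))k^2\quad\text{for light }\lambda. \tag{3}$$

**Lemma 2.** *Under (2), every real class function $f$ on $\mathcal S_m$ satisfies*
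$$\mathbb E\big[|f|\,1_{\rm heavy}\big]\le o(1)\,\mathbb E|f|+m^{-(1-o(1))k}\|f\| .$$

*Proof.* Put $s=m/\log^{20}m$, $R=6m/s$ and $q=s/(6R)=m^{1-o(1)}$. Fix a heavy permutation $g$, and let $I=\{L\le L_0:c_L\ge s\}$. Then
$$\sum_{L\in I}\frac{L+1}2c_L\ge k-L_0^2s=(1-o(1))k. \tag{4}$$

For $L\in I$, label the points of the $L$-cycles as $(L,i,t)$, with $1\le i\le c_L$ and $1\le t\le L$, so that $g$ increases $t$ by one modulo $L$. Call the points with given $L$ and $t$ a layer. Let $K=\prod_{L\in I}(\mathcal S_{c_L})^L$ be the subgroup that permutes each layer separately. Let $H=\prod_{L\in I}\mathcal S_{c_L}$ be its subgroup acting only on the layers with $t=1$.

Take $\kappa=(\sigma_{L,t})\in K$. The type of $g\kappa$ is obtained from that of $g$ by replacing the $L$-cycles, for $L\in I$, with cycles $L$ times as long as those of $\sigma_{L,L}\cdots\sigma_{L,1}$. So $h(\sigma)=f(g\sigma)$ is a class function on $H$, and
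$$f(g\kappa)=h\big((\sigma_{L,L}\cdots\sigma_{L,1})_{L\in I}\big).$$

Expand $h=\sum_\theta h_\theta\theta$ in the irreducible characters $\theta=\bigotimes_L\theta_L$ of $H$. For $D\times D$ matrices we have
$$\operatorname{Tr}(M_L\cdots M_1)=\operatorname{Tr}\big(U(M_1\otimes\dots\otimes M_L)\big),$$
where $U$ cyclically shifts the tensor factors and has trace norm $D^L$. Different $\theta$ give inequivalent irreducible representations of $K$. Computing the Fourier norm of $\kappa\mapsto f(g\kappa)$ on $K$ therefore gives
$$\sum_\theta|h_\theta|\prod_{L\in I}\theta_L(e)^L\le\|f\|. \tag{5}$$

Call $\theta_L$ small if $\theta_L(e)^2\le q^{c_L}$, and put
$$P_L=\frac1{c_L!}\sum_{\theta_L\text{ small}}\theta_L(e)\,\theta_L .$$
There are at most $2^{c_L}$ characters, and $c_L!\ge(s/3)^{c_L}$. Hence $|P_L|\le R^{-c_L}$ pointwise.

By orthogonality, $\sum_\sigma\theta_L(\sigma)(1_{\{e\}}-P_L)(\sigma)$ equals $0$ for small $\theta_L$, and equals $\theta_L(e)$ otherwise. With (5), this gives
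$$\Big|\sum_{\sigma\in H}h(\sigma)\prod_{L\in I}(1_{\{e\}}-P_L)(\sigma_L)\Big|\le\|f\|\prod_{L\in I}q^{-(L-1)c_L/2}.$$
For $J\subseteq I$, let $T_J$ be the union of the layers with $L\in J$ and $t=1$. Expanding the product, we obtain
$$|f(g)|\le\|f\|\prod_{L\in I}q^{-(L-1)c_L/2}+\sum_{\emptyset\ne J\subseteq I}R^{-|T_J|}\sum_{\sigma\in\operatorname{Sym}(T_J)}|f(g\sigma)|. \tag{6}$$

Now fix a labelling for each heavy $g$, sum (6) over these $g$, and divide by $m!$. The class of $g$ has density at most $\prod_{L\in I}1/c_L!\le\prod_{L\in I}q^{-c_L}$, and there are $\exp(O(\sqrt m))$ classes. By (4), the first terms contribute at most $m^{-(1-o(1))k}\|f\|$.

For the second terms, note that $T_J$ meets each cycle of $g$ at most once. So $\sigma$ is the first-return map of $g\sigma$ to $T_J$. The pair $(g\sigma,T_J)$ thus determines $\sigma$, then $g$, and then $J$. These terms contribute at most
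$$\mathbb E|f|\sum_{i\ge s}\binom miR^{-i}\le\mathbb E|f|\sum_{i\ge s}2^{-i}=o(1)\,\mathbb E|f|. \qquad ∎$$

### 3) Permutations with two controlled cycle types

**Lemma 3.** *Let $\lambda$ be a partition of $m$ with $c_1$ parts equal to one. There are $g,u\in\mathcal S_m$ of type $\lambda$ with*
$$\ell(wg)\le Q(\lambda)+4m,\qquad \ell(u)\le7m,$$
*such that each of $wg$ and $wu$ consists of at most $c_1/2$ cycles of length two and at most 11 further cycles.*

*Proof.* We first meet the length requirements, using an alternating arrangement as in [13]. List the points as $x_1,\dots,x_m$, where $x_m=1$, $x_{m-1}=m$, $x_{m-2}=2$, and so on. For $i<j$, we have $x_j<x_i$ exactly when $m-j$ is even.

Cut the list into runs whose lengths are the parts of $\lambda$ in increasing order. Let $g_0$ send $x_i$ to $x_{i+1}$ within each run, and the last point of each run to its first. If $i<j$ and $x_j$ does not end a run, then $g_0(x_j)=x_{j+1}$ and $g_0(x_i)\in\{x_1,\dots,x_j\}$. So this pair is inverted. The indices of the ends of the runs sum to $Q(\lambda)$, whence $\ell(wg_0)\le Q(\lambda)$.

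Let $u_0$ fix the interval $\{x_1,\dots,x_{c_1}\}$ pointwise. On the other points, taken in their natural order, let it cycle consecutive runs with the remaining lengths of $\lambda$. At most one run straddles the fixed interval, so $\ell(u_0)\le m+2c_1\le3m$.

Let $h$ be $g_0$ or $u_0$. We will conjugate $h$ by a permutation of length at most $2m$. Choose $z\in\{c_1,c_1+1\}$ with $z\equiv m\pmod 2$. The interval $Z=\{x_1,\dots,x_z\}$ is $w$-invariant. Let $X$ and $Y$ be the sets of points to its left and right.

We build a matching $v$ between $X$ and $Y$, viewed as a product of disjoint transpositions. Let $U$ be the set of unmatched points that $h$ does not fix. We maintain the following property: apart from the fixed points of $h$, every cycle of $vh$ contains at least two points of $U$. It holds initially, with $v=e$.

While $|U\cap X|\ge5$, let $x=\min(U\cap X)$, and let $\phi$ be the first-return map of $vh$ to $U$. Among the five largest points of $U\cap Y$, choose
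$$y\notin\{\phi(x),\phi^{-1}(x),\phi^{2}(x),\phi^{-2}(x)\}.$$
Replacing $v$ by $(x\,y)v$ changes this first-return map to $(x\,y)\phi$. Either two cycles of $\phi$ merge into one of length at least four, or one splits into two of length at least three that separate $x$ from $y$. So the property survives the removal of $x$ and $y$ from $U$.

At the end $|U|\le9$. Thus $vh$ has at most four cycles besides the fixed points of $h$. Complete $v$ to an involution $w'$ by matching the rest of $X$ with the rest of $Y$, and using $w$ on $Z$. The new transpositions that join two fixed points of $h$ create at most $c_1/2$ cycles of length two, and leave at most two of those fixed points. There are at most five other new transpositions, and each adds at most one cycle. So $w'h$ has at most $4+2+5=11$ further cycles.

Finally, $w'=\tau w\tau^{-1}$, where $\tau$ equals $w'w$ on $Y$ and fixes all other points. On $Y$, each of $\tau(m),\tau(m-1),\dots$ is among the five largest values not yet used. Hence $\ell(\tau)\le4|Y|\le2m$. The permutation $h'=\tau^{-1}h\tau$ has type $\lambda$ and satisfies $|\ell(h')-\ell(h)|\le4m$. Also $wh'$ is conjugate to $w'h$. ∎

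The next lemma needs three tools.

*Nesting.* Let $u'\in\mathcal S_{m'}$ and $u''\in\mathcal S_B$, with $B$ even. Let $u''[u']\in\mathcal S_{m'+B}$ act as $u'$ on the middle $m'$ points and as $u''$ on the others, in their natural order. Then $w\cdot u''[u']=(wu'')[wu']$. If $u''$ sends $x$ points to the opposite half, then
$$\ell(u''[u'])=\ell(u')+\ell(u'')+xm'. \tag{7}$$

*A bipartite Coxeter element* (see [18]). For $4\mid B$, let $\zeta_B$ be the cycle $(1,3,\dots,B-1,B,B-2,\dots,2)$. It has $B-1$ inversions, sends two points to the opposite half, and satisfies $\zeta_B^{B/2}=w$. Since $B/2+1$ is coprime to $B$, the product $w\zeta_B$ is also a $B$-cycle.

*A factorization theorem* [14, Section 4]. Suppose two partitions of $B$ have $p$ parts in total, where $p\le B+1$ and $p\equiv B+1\pmod2$. Then there are permutations of these two types whose product is a $B$-cycle.

**Lemma 4.** *Let $\lambda$ be a partition of $m$ with at most $\log^3m$ parts. For all but $o(m!)$ of the permutations of sign $\operatorname{sgn}(w)\operatorname{sgn}(\lambda)$, uniformly in $\lambda$, their type $\nu$ has the following property. Each of $(\lambda,\nu)$ and $(\nu,\lambda)$ is the pair of types of $(g,wg)$ for some $g$ with $\operatorname{cost}(g)=O(m^{3/2}\log^3m)$.*

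*Proof.* Put red marks in $(0,m)$ at the partial sums of $\lambda$, taking the largest part first. All red marks are at least $m/\log^3m$. Put a blue mark at each integer $0<i<m$ independently with probability $1/(i+1)$. By the Feller coupling [15], the blue marks divide $[0,m]$ into lengths distributed as the cycle type of a uniform permutation.

The expected number of blue marks is at most $\log m$. The expected number within $3\sqrt m$ of a red mark is $O(m^{-1/2}\log^6m)$. So with probability $1-o(1)$ there are at most $\log^3m$ blue pieces, and marks of different colours are more than $3\sqrt m$ apart.

Fix such a marking whose type $\nu$ has the required sign. The total number of marks is then congruent to $\lfloor m/2\rfloor$ modulo two. Both types have $Q\le m\log^3m$. Assign one colour to $u$ and the other to $wu$, in either order. It remains to construct $u=wg$ with these types and with $\ell(u)=O(m^{3/2}\log^3m)$.

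Starting from $0$, cut off intervals until at most $3\sqrt m$ remains. Give each an even length $B\in[\sqrt m,2\sqrt m]$ and an unmarked right endpoint, so that its number $t$ of marks satisfies
$$t\equiv\lfloor B/2\rfloor\pmod2. \tag{8}$$
To do this, choose an even $B\in[\sqrt m,2\sqrt m-2]$ with no mark at offsets $B$, $B+1$ or $B+2$. One of $B$ and $B+2$ then works. The last interval is longer than $\sqrt m$, and it satisfies (8) by the parity of the total number of marks.

Each interval inherits a red partition and a blue partition. One of them is $(B)$, and the other has $t+1$ parts. By (8), the factorization theorem applies to the latter partition and the type of $w\in\mathcal S_B$. After conjugation it gives $h$ of the latter type with $wh$ a $B$-cycle. Taking $u_i=h$ or $u_i=wh$ makes $u_i$ and $wu_i$ realize the two partitions in the assigned order. On an unmarked interval other than the last, we have $4\mid B$, and we choose $u_i=\zeta_B$.

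Nest the $u_i$, with the last one innermost, to obtain $u$. By (7), each of the $O(\sqrt m)$ blocks $\zeta_B$ contributes $O(m)$ inversions. Each of the $O(\log^3m)$ other blocks contributes $O(m^{3/2})$.

We now rejoin the pieces at each cut. In the block before the cut, choose a point $x$ on both the red cycle and the blue cycle that represent the pieces ending there. It exists because one of these two cycles fills the block. Choose $y$ similarly in the block after the cut. Replacing $u$ by $u\,(x\,y)$ merges the two chosen cycles of $u$, and also the two chosen cycles of $wu$. After all $O(\sqrt m)$ cuts the types are as required, and each step adds fewer than $2m$ inversions. ∎

### 4) Technical Lemma 1

The **level** of the character $\chi_\theta$ of $\mathcal S_m$ is $m-\max(\theta_1,\theta_1')$. Let $\|f\|_{>j}$ be the part of $\|f\|$ that comes from levels above $j$. Write $\bar\theta$ for the diagram $\theta$ without its first row. If $\bar\theta$ has $i$ cells, counting standard tableaux gives
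$$\chi_\theta(e)\le\binom mi\chi_{\bar\theta}(e). \tag{9}$$

**Lemma 5.** *Fix $0<\eta<1$, assume (2), and put $j=(1-\eta)k$. Let $a,b$ be real class functions on $\mathcal S_m$ with $a(g)+b(wg)\le0$ whenever $\operatorname{cost}(g)\le(1+\eta)k^2/2$. If $m$ is large in terms of $\eta$, then*
$$\mathbb Ea+\mathbb Eb\le m^{-j}\big(\|a\|_{>j}+\|b\|_{>j}\big).$$

*Proof.* We first normalize. For each coset $C$ of the alternating group, choose $q_a$ so that $a\ge q_a$ on at least a tenth of $C$, and $a>q_a$ on at most a tenth. Choose $q_b$ likewise for $b$ on $wC$. Add a constant to $a$ on $C$ and subtract it from $b$ on $wC$, so that $q_a=q_b=:-z_C$. Only coefficients of level zero change. The hypothesis and both sides of the conclusion are unaffected.

Put $S=\mathbb E|a|+\mathbb E|b|$. We bound the positive parts $a^+$ and $b^+$ on three families of types, which together cover all types.

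*Types with at most $\log^3m$ parts.* Let $\lambda$ be such a type in $C$. Lemma 4 gives $g$ of type $\lambda$ with cost $o(k^2)$ and $b(wg)\ge-z_C$. Hence $a(\lambda)\le z_C$. If $z_C\le0$, these types contribute nothing to $\mathbb Ea^+$. If $z_C>0$, then $a$ is positive on at most a tenth of $C$, while $|a|\ge z_C$ on at least nine tenths. The same argument applies to $b$. This family therefore contributes at most $S/9$ to $\mathbb Ea^++\mathbb Eb^+$.

*Light types with $c>\log^3m$ parts.* Take $g$ and $u$ from Lemma 3. By (3), $\operatorname{cost}(g)\le(1+\eta)k^2/2$. Every partition $\nu$ of $m$ satisfies $Q(\nu)=m+\sum_{i<i'}\min(\nu_i,\nu_{i'})$. Since $c_1\le k$, this gives $\operatorname{cost}(wu)\le k^2/4+12m\le k^2/2$. Hence
$$a^+(\lambda)\le|b(wg)|,\qquad b^+(\lambda)\le|a(wu)|.$$
Adding a cycle multiplies the order of a centralizer by at most $m$. So $wg$ and $wu$ each have a centralizer of order at most $2^ii!\,m^{11}$ for some $i\le c/2$. This is at most $c^{c/2}m^{11}$. It follows that
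$$|b(wg)|\le c^{c/2}m^{11}\,\mathbb E|b|,\qquad |a(wu)|\le c^{c/2}m^{11}\,\mathbb E|a|.$$
The density of permutations with $c$ cycles is the coefficient of $x^m$ in $(\sum_{i\le m}x^i/i)^c/c!$, which is at most $(1+\log m)^c/c!$. So this family contributes at most
$$S\,m^{11}\sum_{c>\log^3m}\Big(\frac{3(1+\log m)}{\sqrt c}\Big)^c=o(1)\,S.$$

*Heavy types.* By Lemma 2 these contribute at most $o(1)S+\beta(\|a\|+\|b\|)$, where $\beta=m^{-(1-o(1))k}$.

Add the three estimates and use $\mathbb Ef=2\mathbb Ef^+-\mathbb E|f|$. For large $m$ we get
$$\mathbb Ea+\mathbb Eb\le-\tfrac12S+2\beta(\|a\|+\|b\|). \tag{10}$$

Now $|a_\chi|\le\chi(e)\,\mathbb E|a|$, and similarly for $b$. By (9), the levels at most $j$ contribute to $\|a\|+\|b\|$ at most
$$2S\sum_{i\le j}\binom mi^2i!\le2S\,m^j(3m/j)^j=S\,m^{(1+o(1))j}.$$
After multiplication by $2\beta$, this is absorbed by the term $-S/2$ in (10). Finally $2\beta\le m^{-j}$ for large $m$. ∎

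To reach values of $k$ much smaller than $n$, we adjoin one long cycle.

**Lemma 6.** *Let $1\le m\le n/3$, and let $f$ be a class function on $\mathcal S_n$. Define $f'$ on $\mathcal S_m$ by $f'(\lambda)=f(\lambda\cup(n-m))$. Then, for $j\ge0$,*
$$\|f'\|_{>j}\le(3m/n)^j\|f\|,\qquad|\mathbb Ef'-\mathbb Ef|\le(3m/n)^{m-1}\|f\|.$$

*Proof.* By the triangle inequality it suffices to take $f=\chi_\alpha$. Since $n-m>n/2$, the diagram $\alpha$ has at most one rim hook of size $n-m$. By the Murnaghan–Nakayama rule, $f'=0$ if it has none, and then both claims are trivial. Otherwise $f'=\pm\chi_\theta$, where $\theta$ is what remains after removing the hook.

In this case $\max(\alpha_1,\alpha_1')\ge n/3$. Transposition preserves degrees and levels, so to estimate these we may assume $\alpha_1\ge n/3$. Every diagram $\xi\subseteq\bar\alpha$ with $i\le m$ cells satisfies
$$\chi_\alpha(e)\ge\binom{\alpha_1}i\chi_\xi(e)\ge\Big(\frac n{3m}\Big)^i\binom mi\chi_\xi(e). \tag{11}$$
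For the first inequality, count standard tableaux of shape $(\alpha_1,\xi)\subseteq\alpha$ that have $1,\dots,i$ in the first row. Any $i$ of the remaining $\alpha_1$ entries may be placed in $\xi$.

Take $\xi=\bar\theta$, whose size is at least the level of $\theta$. Then (9) and (11) prove the first claim.

For the second claim, $\mathbb Ef'-\mathbb Ef$ vanishes unless $\theta=(m)$ and $\alpha\ne(n)$, before any transposition. In that case it is $\pm1$. The hook then either avoids the first row, or meets the first two rows and forces $\alpha_2\ge m+1$. So $\alpha$ has at least $m$ cells outside its first row. It also has at least $m-1$ cells outside its first column. Thus (11) applies with $i=m-1$, and gives $\chi_\alpha(e)\ge(n/3m)^{m-1}$. ∎

*Proof of Lemma 1.* Fix $0<\eta<1$. Put $k=(1-\eta)\sqrt{2(\rho-n)}$ and $j=(1-\eta)k$. Then $k\le n$, and
$$(1+\eta)k^2/2\le(1-\eta)(\rho-n).$$
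If $k\ge n/\log^2n$, Lemma 5 with $m=n$ gives $\mathbb Ea+\mathbb Eb\le n^{-j}(\|a\|+\|b\|)$.

Otherwise choose an integer $m\equiv n\pmod4$ with $k\log n+1\le m\le k\log n+5$. Then $m=o(n)$, and (2) holds because $k=\Omega(\sqrt n)$.

Given $g'\in\mathcal S_m$ of cost at most $(1+\eta)k^2/2$, define $g\in\mathcal S_n$ by $wg=\zeta_{n-m}[wg']$. The types of $g$ and $wg$ are those of $g'$ and $wg'$ with a part $n-m$ added. We have $Q(g)=Q(g')+n$, and (7) gives $\ell(wg)\le\ell(wg')+n+m$. As $m\le\eta(\rho-n)$ for large $n$, it follows that $\operatorname{cost}(g)\le\rho$.

So the functions $a',b'$ of Lemma 6 satisfy the hypothesis of Lemma 5. The two lemmas give
$$\mathbb Ea+\mathbb Eb\le\Big[\Big(\frac{3m}n\Big)^{m-1}+m^{-j}\Big(\frac{3m}n\Big)^j\Big](\|a\|+\|b\|)\le\Big[n^{-k}+\Big(\frac3n\Big)^j\Big](\|a\|+\|b\|).$$
In both cases the factor is at most $n^{-(1-o(1))j}$. Since $\eta$ is arbitrary, the lemma follows. ∎

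### 5) Main theorems

*Proof of Theorem 1.* The upper bound is Proposition 1. For the lower bound, let $F(g)=a(g)+b(wg)$ be feasible, with $n\ge5$. Then $\mathbb Ea+\mathbb Eb=\mathbb EF\ge1$, and Lemma 1 applies with $\rho=r$. It suffices to show that $a$ and $b$ can be chosen with
$$\|a\|+\|b\|\le n^2F(e). \tag{12}$$

Move the two linear characters from $b$ into $a$. For each irreducible representation $\pi$, with character $\chi$, the matrix $A_\pi=a_\chi I+b_\chi\pi(w)$ is positive semidefinite. Moreover $F(e)=\sum_\pi\operatorname{Tr}A_\pi$. For linear $\chi$ we have $\operatorname{Tr}A_\pi=|a_\chi|$.

For nonlinear $\chi$, we claim that both eigenspaces of $\pi(w)$, for $+1$ and $-1$, have dimension at least $\chi(e)/n^2$. The conjugates of $w$ generate a group containing the alternating group, and at most $\log_2n!\le n^2$ of them suffice. If one eigenspace were smaller than claimed, the opposite eigenspaces of these generators would share a nonzero vector. The alternating group is perfect, so it would fix this vector. By normality and irreducibility it would act trivially, and $\chi$ would be linear.

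Hence $a_\chi\pm b_\chi\ge0$, and
$$\operatorname{Tr}A_\pi\ge2a_\chi\chi(e)/n^2\ge(|a_\chi|+|b_\chi|)\chi(e)/n^2.$$
Summing over $\pi$ proves (12). ∎

*Proof of Theorem 2 i).* Put $p=\lfloor n/2\rfloor$. Rename the points, in order, as $-p,\dots,-1,1,\dots,p$, with a middle point $0$ if $n$ is odd. Then $w$ is negation. Embed $\mathcal S_p$ in $\Theta_n$ by $\iota(\sigma)(\pm i)=\pm\sigma(i)$.

Let $F$ be feasible and $\Theta_n$-invariant. Then $a=F\circ\iota$ is a class function on $\mathcal S_p$, and $a-1$ is positive definite. So $\mathbb Ea\ge1$ and $\|a\|=F(e)$.

Given a partition $\lambda$ of $p$, let $\sigma$ cycle consecutive runs of $1,\dots,p$, whose lengths are the parts of $\lambda$ in increasing order. Let $g$ be the conjugate of $\iota(\sigma)$ by the element $x\mapsto(-1)^xx$ of $\Theta_n$.

If $i$ does not end a run, then $g(\pm i)=\mp(i+1)$, and $|g(y)|\le i$ for all $|y|<i$. So $g$ inverts every pair whose larger absolute value is $i$. If $i$ ends a run, there are at most $4i$ such pairs. The ends of the runs sum to $Q(\lambda)$, so $\ell(wg)\le4Q(\lambda)$.

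Thus $a(\lambda)=F(g)\le0$ whenever $Q(\lambda)\le r/4$. Apply Lemma 1 in $\mathcal S_p$, with $b=0$ and $\rho=\min\{r/4,p^2/2\}=(1-o(1))r/4$. Since $r/n\to\infty$, it gives $F(e)\ge p^{(1-o(1))\sqrt{r/2}}=n^{(1-o(1))\sqrt{r/2}}$. The comparison with LP follows from Theorem 1. ∎

### 6) Comparison with the classical bounds

*Proof of Corollary 1.* Stirling's formula gives $\log\mathrm{SB}=(\frac12+o(1))\sqrt{2r}\log r$. With Theorem 1 this proves i), and for $r\ge4n/3$ it gives
$$\frac{\log\mathrm{LP}}{\log\mathrm{SB}}\ge(2-o(1))\sqrt{1-\frac nr}\;\frac{\log n}{\log r}.$$
Parts ii) and iii) follow by treating $r\le n\log n$ and $r>n\log n$ separately. ∎

*Proof of Corollary 2.* We use four ranges, which cover all $d$.

*Range 1: $d\le n^2/\log^2n$.* Let $\tau$ be uniform in $\Theta_n$, which consists of all signed permutations in the coordinates above. For $x\ne0$, the mean of $|\tau(x)|$ is at least $n/4$. Averaging over signs shows that $|\tau(x)-\tau(y)|$ has mean at least $n/4$ for any $x\ne y$. Here absolute values are measured in the original positions, with the origin at $(n+1)/2$.

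Every permutation $h$ has total displacement at most $2\ell(h)$. So a permutation that moves $i$ points has a $\Theta_n$-conjugate of length at least $in/8$. Put $j=\lfloor8d/n\rfloor$. A feasible $\Theta_n$-invariant $F$ is then nonpositive on all permutations moving more than $j$ points.

At most $n^j$ permutations move at most $j$ points. A greedy choice therefore gives a set $C$ with $|C|\ge n!/n^j$ and $F(x^{-1}y)\le0$ for distinct $x,y\in C$. Hence
$$|C|^2\le\sum_{x,y\in C}F(x^{-1}y)\le|C|\,F(e),$$
and $\mathrm{SDP}_\Theta\ge n!/n^j$. If $j=0$ we are done. Otherwise $d\ge n/8$, and the ball of radius $t$ has at least $2^{\min(t,n-1)}\ge2^{n/17}\ge n^j$ elements for large $n$.

*Range 2: $d>n^2/\log^2n$ and $r\ge n^2/100$.* By (1), $\mathrm{HB}\le\exp(O(n\log\log n))$. Theorem 2 gives $\mathrm{SDP}_\Theta\ge n^{n/15}$.

*Range 3: $n^{5/4}\le r<n^2/100$.* Put $s=\lceil2r/n\rceil$. Then $\binom{n-s}2\le d-2\le2t$. By the symmetry of lengths, at least half of $\mathcal S_{n-s}$ lies in the ball of radius $t$. Hence $\mathrm{HB}\le2n^s\le2n^{\sqrt r/5+1}$, which is below the lower bound of Theorem 2.

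*Range 4: $r<n^{5/4}$.* The length of a uniform permutation is asymptotically normal, with mean $N/2$ and standard deviation of order $n^{3/2}$ [19]. So $\mathrm{HB}=2+o(1)$. The code $\{e,w\}$ gives $\mathrm{SDP}_\Theta\ge2\ge\lfloor\mathrm{HB}\rfloor$. ∎
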